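# Optimal subsample sizes for linear generalized estimating equations in growing-dimensional longitudinal data

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling theory for generalized estimating equations (GEE) with $p$ covariates has required far more than $p$ subjects, although each subject supplies $m$ responses. We ask how many subjects are needed when all covariates are known and the cost is the number of subjects whose responses are read. The goal is to reproduce the full-data estimator with relative mean squared error $\epsilon$.

For the identity link and a given working correlation, we obtain two answers. First, on every design, an explicit optimization problem bounds the cost of all adaptive and nonlinear procedures from below. A two-step algorithm attains error $2\epsilon$ at $50+3\log m$ times this bound. Second, let $\tau\in[p/m,p]$ be the sum of the spectral norms of the subjects' leverage matrices. The worst-case cost is $(1+o(1))\,\tau\max\{1/\epsilon,\log m\}$ as $\tau$ and the maximum both diverge, and an exactly unbiased estimator attains it. This number can be much smaller than $p$.

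The ordinary weighted GEE, with suitable weights, attains the same order. That upper bound extends to canonical links under working independence when the derivative of the mean function is bounded below.

## 1 Introduction

A longitudinal study records several responses on each subject. The GEE of Liang & Zeger (1986) fit a regression model to such data through a working correlation matrix, which need not be correct. Wang (2011) developed their asymptotic theory for a diverging number $p$ of covariates.

In a large study it may be impractical to retrieve, validate or assay the responses of everyone. The cost is then usually paid per subject, and a selected subject yields all $m$ responses at once. A count of equations suggests that about $p/m$ subjects might suffice. However, the responses of a subject cannot be chosen separately, and it is not clear what this restriction costs.

Optimal subsampling probabilities were derived by Wang et al. (2018) for logistic regression and by Yu et al. (2022) for quasi-likelihood. Zhang et al. (2021) treated the case in which responses are unavailable before selection. Li, Zhang & Yuan (2025), whose paper is our starting point, obtained A- and L-optimal Poisson probabilities for GEE in growing dimension. With $r$ selected subjects, they require $p^2/r\to0$ for consistency and $p^3/r\to0$ for normality. Their optimality concerns the asymptotic variance of one weighted estimator. It leaves open how small $r$ can be and whether another estimator does better.

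Finite-sample results mostly concern $m=1$. Chen & Price (2019) obtain relative error $\epsilon$ with constant probability from $O(p/\epsilon)$ responses. Dereziński et al. (2019) formulated a minimax design problem for arbitrary responses. Dereziński et al. (2022) gave an unbiased estimator with an expected error bound from $O(p\log p+p/\epsilon)$ responses. Niu et al. (2026) derived refined bias and variance formulas for samples of order at least $p\log p$.

Applied to subjects, these methods still select at least order $p$ of them, as does the matrix sparsification of de Carli Silva et al. (2016). Independent sampling with spectral-norm scores needs $O(\tau\log p+\tau/\epsilon)$ subjects for a guarantee with constant probability. This follows from the matrix Chernoff inequality (Tropp 2012); see Adcock et al. (2023) for such scores.

This paper makes three contributions.

(i) We construct weights for which the ordinary weighted GEE needs $O(\tau/\epsilon+\tau\log(p/\tau))$ subjects, with an error bound in expectation. This covers the identity link with any working correlation. It also covers canonical links under working independence, given a lower bound on the derivative of the mean function.

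(ii) For the identity link, we determine the minimax number of subjects on every design, up to a factor $O(1+\log m)$ in size and a factor 2 in accuracy. The best procedure may have to change the estimating equation, since unbiasedness for the full-data estimator can cost a factor $m/3$. Approximating the minimax number within a constant factor is NP-hard.

(iii) For the identity link, we show that the worst-case cost is asymptotically $\tau\max\{1/\epsilon,\log m\}$, with leading constant one in both regimes.

Our algorithms process all covariates, so they save responses and not arithmetic. A rule that screens every response before selecting, as the probabilities of Li et al. (2025) do, counts here as reading all subjects. Nonlinear links with a nondiagonal working correlation are not treated.

Section 2 studies the weighted GEE. Section 3 gives the lower bounds and the two-step algorithm. Section 4 contains an example and the hardness result. Proofs are in the Appendix.

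## 2 Subject-level subsampling based on generalized estimating equations

### 2.1 Generalized estimating equations

For $i=1,\dots,n$, let $Y_i\in\mathbb R^m$ be the responses of subject $i$, and let $X_i\in\mathbb R^{m\times p}$ have rows $x_{ij}^T$. The data are fixed and arbitrary. Expectations refer to the subsampling unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $R$ be a given positive definite working correlation, and assume that $H=\sum_iX_i^TR^{-1}X_i$ is nonsingular. For weights $w_i\ge0$ and a mean function $g$ acting coordinatewise, put
$$S_w(\beta)=\sum_{i=1}^n w_iX_i^TR^{-1}\{Y_i-g(X_i\beta)\}.$$
The full-data estimator $\hat\beta$ solves $S_w(\beta)=0$ with all $w_i=1$. This is the Liang–Zeger equation under either of the following conditions.

- **(C1)** $g$ is the identity. In this case put $\mathcal B=\mathbb R^p$ and $\kappa=1$.
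- **(C2)** $R=I$, and $g$ is the continuously differentiable inverse of a canonical link. A known closed convex set $\mathcal B$ contains $\hat\beta$, and $g'(x_{ij}^T\beta)\ge\kappa>0$ for all $i,j$ and all $\beta\in\mathcal B$.

Condition (C2) covers logistic and log-linear models when the linear predictors are bounded on $\mathcal B$. Under both conditions, $S_w$ is the gradient of a weighted quasi-likelihood that is concave on $\mathcal B$. If $R$ is estimated beforehand, our results hold conditionally on the estimate.

Define
$$U_i=R^{-1/2}X_iH^{-1/2},\qquad v_i=R^{-1/2}\{Y_i-g(X_i\hat\beta)\},$$
and stack these blocks into $U$ and $v$. Then $U^TU=I$ and $U^Tv=0$. We measure error by $\|\beta\|_H^2=\beta^TH\beta$, relative to the residual sum of squares $\|v\|^2$. Put
$$\ell_i=\|U_i\|^2,\qquad \tau=\sum_{i=1}^n\ell_i .$$
Thus $\ell_i$ is the largest eigenvalue of the leverage matrix $U_iU_i^T$. Since $\sum_iU_i^TU_i=I$,
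$$\max(1,p/m)\le\tau\le p .$$
Covariates that are constant over visits give $\tau=p$. If every leverage matrix has condition number at most $c$, then $\tau\le cp/m$.

### 2.2 Weighted subsampling algorithm

Fix $\epsilon\in(0,1]$, and let
$$q=1+\log(p/\tau),\qquad \Lambda=\max\{5/2,\ 4/(q\epsilon)\}.$$

**Algorithm 1** (Weighted subject subsampling). Start from $w=0$, and write $M=\sum_iw_iU_i^TU_i$.

- **Step 1:** Repeat the following until $\lambda_{\min}(M)\ge\Lambda$. Find the unique $l<\lambda_{\min}(M)$ for which $Z=(M-lI)^{-1}$ satisfies $\operatorname{tr}Z^{q+1}=p$. Put $h_i=\|U_iZU_i^T\|+c\,\ell_i$, with $c$ chosen so that $\sum_ih_i=5\tau$. Draw subject $i$ with probability $h_i/(5\tau)$, and add $1/(qh_i)$ to $w_i$.
- **Step 2:** Read the responses of the subjects with $w_i>0$. Return the maximizer $\tilde\beta$ of the weighted quasi-likelihood over $\mathcal B$.

Lemma A.1 shows that $c\ge1$. Under (C1), $\tilde\beta$ is the root of $S_w$.

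**Theorem 2.1.** *Under (C1) or (C2), the expected number of subjects read by Algorithm 1 is at most*
$$80\,\tau\max\{1/\epsilon,\ 1+\log(p/\tau)\},$$
*and*
$$E\|\tilde\beta-\hat\beta\|_H^2\le\epsilon\,\kappa^{-2}\|v\|^2 .$$

Note that $\log(p/\tau)\le\log m$ and $\tau\{1+\log(p/\tau)\}\le p$. Suppose that $\lambda_{\min}(H)/n$ and $\kappa$ are bounded below and that $\|v\|^2/n$ is bounded above. Then every budget $r\ge80p$ gives $E\|\tilde\beta-\hat\beta\|^2=O(\tau/r)$.

Algorithm 1 belongs to the barrier methods that began with Batson et al. (2012). Its potential function comes from Allen-Zhu et al. (2015) and Lee & Sun (2015). Randomized barriers were applied to regression by Chen & Price (2019) and Dolbeault & Chkifa (2024). The exponent $q$ above is what makes the cost depend on $\tau$ in place of $p$.

## 3 Optimal subsampling algorithm

From now on we assume (C1). Put $z_i=R^{-1/2}Y_i$ and $\theta=H^{1/2}\hat\beta$, so that $z=U\theta+v$. An estimate $\tilde\theta$ corresponds to $\tilde\beta=H^{-1/2}\tilde\theta$.

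### 3.1 Optimal subsampling strategy

A *scheme* knows the design and $R$, and reads response vectors one subject at a time. Its choices, its stopping decision and its output may be any measurable functions of a random seed and the responses already read. Its *size* is the supremum over $Y$ of the expected number of subjects read. It is *$\epsilon$-accurate* if
$$E\|\tilde\beta-\hat\beta\|_H^2\le\epsilon\|v\|^2\quad\text{for every }Y. \tag{3.1}$$
Equivalently, its expected residual sum of squares on the full data is at most $1+\epsilon$ times the minimum.

Let $r^*(\epsilon)$ be the infimum of the sizes of $\epsilon$-accurate schemes. Let $r_u^*(\epsilon)$ be the same infimum over *unbiased* schemes, those with $E\tilde\beta=\hat\beta$ for every $Y$.

Consider $nm\times p$ matrices $A$ with subject blocks $A_i$, and put
$$\mathcal A_\epsilon=\{A:\ A^TU=I,\ \|A-U\|^2\le\epsilon\}.$$
Each such $A$ defines an estimating equation $\sum_iA_i^T(z_i-U_ib)=0$, and $A=U$ gives the GEE. Whenever $A^TU=I$,
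$$A^TA=I+(A-U)^T(A-U). \tag{3.2}$$
So $\mathcal A_\epsilon$ consists of the linear estimating equations whose variance is at most $1+\epsilon$ times that of the GEE when the working model is correct. Define
$$T(\epsilon)=\min_{A\in\mathcal A_\epsilon}\sum_{i=1}^n\frac{\|A_i\|^2}{\|A_i\|^2+\epsilon},\qquad
\sigma=\min_{A\in\mathcal A_1}\sum_{i=1}^n\|A_i\|^2,\qquad r_0=\sigma\{\log(p/\sigma)+8\}.$$

**Theorem 3.1.** *Under (C1), for every design and all $\epsilon,\eta\in(0,1]$,*
$$r^*(\epsilon)\ge T(\epsilon),\qquad r^*\big((1+\eta)\epsilon\big)\le\frac{26}{\eta}\,T(\epsilon)+r_0 .$$
*Moreover, $r_0\le3(\log m+8)T(\epsilon)$. In particular,*
$$\frac{r^*(2\epsilon)}{50+3\log m}\le T(\epsilon)\le r^*(\epsilon).$$

The quantity $\sigma$ is the value of a semidefinite program. For $A\in\mathcal A_\epsilon$ we have $\big|\|A_i\|-\sqrt{\ell_i}\big|\le\sqrt\epsilon$, so $\|A_i\|^2+\epsilon$ and $\ell_i+\epsilon$ agree within a factor 3. Hence $T(\epsilon)$ is within a factor 3 of the semidefinite program $\min_{A\in\mathcal A_\epsilon}\sum_i\|A_i\|^2/(\ell_i+\epsilon)$.

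For unbiased schemes the leading term has a closed form.

**Theorem 3.2.** *Under (C1), let $T_u(\epsilon)=\sum_i\ell_i/(\ell_i+\epsilon)$. For every design and all $\epsilon,\eta\in(0,1]$,*
$$T_u(\epsilon)\le r_u^*(\epsilon)\le(1+\eta)T_u(\epsilon)+\frac{26\,\tau}{\eta}+r_0 .$$

### 3.2 Two-step algorithm

The upper bounds use a pilot whose error is of order $\|v\|$, however large $\theta$ is. The pilot is followed by a Poisson correction. The two steps may use different matrices $A$, and in each we write $a_i=\|A_i\|^2$. Subjects with $a_i=0$ are omitted from that step.

**Algorithm 2** (Two-step algorithm).

- **Step 1:** Choose $A\in\mathcal A_1$, put $s=\sum_ia_i$, and choose an integer $N\ge s\log(320p/s)$.

  (a) Draw $i_1,\dots,i_N$ independently with probabilities $a_i/s$. Starting from $b_0=0$ and $B_0=I$, compute, with $i=i_t$,
  $$b_t=b_{t-1}+a_i^{-1}A_i^T(z_i-U_ib_{t-1}),\qquad B_t=(I-a_i^{-1}A_i^TU_i)B_{t-1}.$$

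  (b) Take a singular value decomposition $I-B_N=\sum_{j=1}^p\lambda_j\alpha_j\gamma_j^T$. Put $P=\sum_{\lambda_j\ge1/2}\lambda_j^{-1}\gamma_j\alpha_j^T$. Let the columns of $\Gamma$ be the $\gamma_j$ with $\lambda_j<1/2$.

  (c) Run Algorithm 1 with $\epsilon=1$ for the least squares problem with design $U\Gamma$ and responses $z-UPb_N$. Call its output $\hat c$, and put $b=Pb_N+\Gamma\hat c$. If $\Gamma$ has no columns, put $b=Pb_N$.

- **Step 2:** Choose $A$ with $A^TU=I$, and choose $\rho>0$. Draw independent $\delta_i\sim\text{Bernoulli}(\pi_i)$ with $\pi_i=a_i/(a_i+\rho)$. Return
  $$b^+=b+\sum_i\frac{\delta_i}{\pi_i}A_i^T(z_i-U_ib).$$

The selected subjects do not depend on the responses. Step 1(a) is a block form of the randomized Kaczmarz iteration (Strohmer & Vershynin 2009; see Lorenz et al. 2018 for $A\ne U$). Steps 1(b) and 1(c) imitate the rounding of a fractional set cover: most directions are covered at random, and the rest are repaired separately.

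Reusing the pilot draws by cross-fitting (as in Chernozhukov et al. 2018) replaces the sum of the two costs by their maximum. The resulting constant is the best possible.

**Theorem 3.3.** *Assume (C1), and let $\epsilon\in(0,1]$.*

*(a) For every design and every integer $J\ge2$,*
$$r_u^*(\epsilon)\le(1+3/J)\,\tau\max\{1/\epsilon,\ \log(p/\tau)\}+27J^4\tau .$$

*(b) Let $\mathcal D(t,m)$ be the class of designs with $m$ visits per subject and $\tau\le t$, with $n$ and $p$ unrestricted. Put $K=\max\{1/\epsilon,\log m\}$. For each $\eta\in(0,1)$ there is $C_\eta$ such that, whenever $t\ge C_\eta$ and $K\ge C_\eta$,*
$$(1-\eta)\,tK\le\sup_{\mathcal D(t,m)}r^*(\epsilon)\le\sup_{\mathcal D(t,m)}r_u^*(\epsilon)\le(1+\eta)\,tK .$$

The first-order criterion of Li et al. (2025), written in our norm and evaluated at $\hat\beta$, is $\sum_i\|U_i^Tv_i\|^2/\pi_i$. When no probability is truncated at one, its minimum under $\sum_i\pi_i=r$ is
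$$\frac1r\Big(\sum_i\|U_i^Tv_i\|\Big)^2\le\frac{\tau}{r}\|v\|^2 .$$
Theorem 3.3 shows when the right-hand side is attainable without screening the responses. Let $\tau$ and $m$ be large. Just above $r=\tau\log m$, it is attained on every design up to a factor $1+o(1)$. Just below, the proof gives designs on which no set of $r$ subjects even identifies $\beta$.

## 4 An example and a computational limit

The minimization over $A$ in $T(\epsilon)$ cannot be omitted. Let $m=p$, $R=I$, $\epsilon\in(0,1]$ and $\lambda=\epsilon/2$. Give one subject the block $\sqrt{1-\lambda}\,I$. For each $j\le p$, add a subject whose $m$ rows all equal $\sqrt{\lambda/m}$ times the $j$th coordinate vector. Then $H=I$.

Fitting the first subject alone corresponds to a matrix $A$ with $A^TA=(1-\lambda)^{-1}I$. By (3.2), $\|A-U\|^2=\lambda/(1-\lambda)\le\epsilon$, so this fit is $\epsilon$-accurate. Each other subject contributes $1/3$ to $T_u(\epsilon)$. Therefore
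$$r^*(\epsilon)\le1,\qquad r_u^*(\epsilon)\ge m/3 .$$

Unless P = NP, no efficiently computable formula describes $r^*$ within a constant factor.

**Theorem 4.1.** *Fix $\epsilon\in(0,1]$. Under (C1), with $n$, $p$ and $m$ part of the input, it is NP-hard to approximate $r^*(\epsilon)$ or $r_u^*(\epsilon)$ within any constant factor. This holds even for $R=I$ and covariates in $\{0,1\}$.*

## Appendix

We begin with four lemmas.

**Lemma A.1.** *In Algorithm 1, $c\ge1$ at every iteration, and the number $N$ of draws satisfies $EN\le20q\tau\Lambda$. For every fixed $v$ with $U^Tv=0$, the final weights satisfy*
$$E\Big\|\sum_iw_iU_i^Tv_i\Big\|^2\le\epsilon\Lambda^2\|v\|^2 .$$

***The proof of Lemma A.1.*** Let $Z_+$ be the spectral part of $Z$ with eigenvalues above 3. Then $Z\preceq3I+Z_+$ and $\operatorname{tr}Z_+\le3^{-q}\operatorname{tr}Z^{q+1}\le\tau$. Hence
$$\sum_i\|U_iZU_i^T\|\le3\tau+\sum_i\operatorname{tr}(U_iZ_+U_i^T)\le4\tau ,$$
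which gives $c\ge1$.

Define
$$\Psi(M)=\max_{l<\lambda_{\min}(M)}\Big\{l-\frac1{qp}\operatorname{tr}(M-lI)^{-q}\Big\}.$$
The expression in braces is concave in $l$, and its derivative vanishes at the $l$ used by the algorithm. Also $\Psi(M)\le\lambda_{\min}(M)$ and $\Psi(0)=-1-1/q\ge-2$.

A draw adds $D=U_i^TU_i/(qh_i)$ to $M$. The matrix $F=Z^{1/2}DZ^{1/2}$ satisfies $0\preceq F\preceq I/q$. For $0\le x\le1/q$ we have $(1+x)^{-q}\le(1+qx)^{-1}\le1-qx/2$.

We use the Lieb–Thirring inequality: $\operatorname{tr}(Z^{1/2}CZ^{1/2})^q\le\operatorname{tr}(Z^qC^q)$ for positive semidefinite $Z,C$ and real $q\ge1$ (Araki 1990). Taking $C=(I+F)^{-1}$ gives
$$\operatorname{tr}(M+D-lI)^{-q}\le\operatorname{tr}Z^q-\frac q2\operatorname{tr}(Z^qF).$$
Therefore
$$\Psi(M+D)-\Psi(M)\ge\xi:=\frac{\operatorname{tr}(Z^qF)}{2p}=\frac{\operatorname{tr}(Z^{q+1}D)}{2p}.$$

Jensen's inequality gives $\operatorname{tr}Z^q\le p$, so $0\le\xi\le1/2$. Given the past, $D$ has mean $I/(5q\tau)$, so $\xi$ has mean $1/(10q\tau)$. Before stopping, $\Psi(M)<\Lambda$. Thus, for every $k$,
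$$\sum_{t\le N\wedge k}\xi_t\le\Lambda+2+\tfrac12\le2\Lambda .$$
Taking expectations and letting $k\to\infty$ gives $EN\le20q\tau\Lambda$.

A draw adds $U_i^Tv_i/(qh_i)$ to $\sum_iw_iU_i^Tv_i$. This increment has conditional mean $U^Tv/(5q\tau)=0$. Since $h_i\ge\ell_i$, its conditional second moment is at most $\|v\|^2/(5\tau q^2)$. By orthogonality of martingale increments and Fatou's lemma, the required expectation is at most
$$\frac{EN\,\|v\|^2}{5\tau q^2}\le\frac{4\Lambda}{q}\|v\|^2\le\epsilon\Lambda^2\|v\|^2 .\qquad\square$$

**Lemma A.2.** *In Algorithm 2, Step 1(c) reads at most $s$ subjects in expectation, and $E\|z-Ub\|^2\le26\|v\|^2$.*

***The proof of Lemma A.2.*** By (3.2), $s\ge\|A\|^2\ge1$. The error $\Delta_t=b_t-\theta$ follows the recursion
$$\Delta_t=\Delta_{t-1}+a_i^{-1}A_i^T(v_i-U_i\Delta_{t-1}),\qquad i=i_t .$$
Given $\Delta_{t-1}=\Delta$, the increment has mean $(A^Tv-\Delta)/s$. Its second moment is at most $\|v-U\Delta\|^2/s=(\|v\|^2+\|\Delta\|^2)/s$. Hence, for any starting value,
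$$E\|\Delta_t\|^2\le(1-1/s)E\|\Delta_{t-1}\|^2+s^{-1}\{\|v\|^2+2(E\Delta_{t-1})^TA^Tv\}. \tag{A.1}$$

Apply (A.1) with $v=0$, starting from each coordinate vector. This gives
$$E\|B_N\|_F^2\le p\exp(-N/s)\le s/320 .$$

Next let $\zeta_t$ solve the recursion from $\zeta_0=0$. Then $E\zeta_t=\{1-(1-1/s)^t\}A^Tv$, and $\|A^Tv\|=\|(A-U)^Tv\|\le\|v\|$. So (A.1) gives $E\|\zeta_N\|^2\le3\|v\|^2$. By linearity,
$$b_N=(I-B_N)\theta+\zeta_N .$$

Let $p'$ be the number of columns of $\Gamma$. Each column satisfies $\|B_N\gamma_j\|\ge1-\lambda_j>1/2$. Thus $p'\le4\|B_N\|_F^2$ and $Ep'\le s/80$.

By construction, $P(I-B_N)=I-\Gamma\Gamma^T$, $\Gamma^TP=0$ and $\|P\|\le2$. It follows that
$$z-UPb_N=U\Gamma(\Gamma^T\theta)+v',\qquad v'=v-UP\zeta_N .$$
The vector $v'$ is orthogonal to the columns of $U\Gamma$, and
$$E\|v'\|^2=\|v\|^2+E\|P\zeta_N\|^2\le13\|v\|^2 .$$

Condition on Step 1(a) and apply Theorem 2.1, whose proof uses only Lemma A.1, with $\epsilon=1$. Step 1(c) reads at most $80p'$ subjects in expectation. Moreover, $\|z-Ub\|^2=\|v'\|^2+\|\hat c-\Gamma^T\theta\|^2$ has conditional mean at most $2\|v'\|^2$. Taking expectations proves both claims. $\square$

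**Lemma A.3.** *In Step 2 of Algorithm 2, let $b$ be any estimate independent of the $\delta_i$. Then $E(b^+\mid b)=\theta+(A-U)^Tv$, and*
$$E\|b^+-\theta\|^2\le\|A-U\|^2\|v\|^2+\rho\,E\|z-Ub\|^2 .$$

***The proof of Lemma A.3.*** The conditional mean is $b+A^T(z-Ub)=A^Tz=\theta+(A-U)^Tv$. Since $1/\pi_i-1=\rho/a_i$, the conditional covariance has trace
$$\sum_i\frac{\rho}{a_i}\|A_i^T(z_i-U_ib)\|^2\le\rho\|z-Ub\|^2 .\qquad\square$$

The last lemma reduces arbitrary schemes to linear, nonadaptive ones. It combines a separation argument with the classical observation that adaptation does not help under a Gaussian prior (see Wasilkowski 1986). For an $nm\times p$ matrix $G$, let $S(G)=\{i:G_i\ne0\}$.

**Lemma A.4.** *Suppose that an $\epsilon$-accurate scheme has size at most $r$. For all $\epsilon'>\epsilon$ and $r'>r$, there is a random matrix $G$ with finitely many values such that*
$$G^TU=I,\qquad E|S(G)|\le r',\qquad E\|G^Tv\|^2\le\epsilon'\|v\|^2\ \text{ whenever }U^Tv=0 .$$

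***The proof of Lemma A.4.*** Let the columns of $W$ be an orthonormal basis of the null space of $U^T$. If this space is trivial, omit all terms involving $W$ or $\Omega$ below. Let $\mathcal C$ be the convex hull of the pairs $(W^TGG^TW,\ |S(G)|)$ with $G^TU=I$.

Suppose the claim fails. Then $\mathcal C$ is disjoint from the open convex set $\{(C,x):C\prec\epsilon'I,\ x<r'\}$. Separation gives $\Omega\succeq0$ and $\lambda\ge0$, not both zero, such that
$$\|G^TW\Omega^{1/2}\|_F^2+\lambda|S(G)|\ge\epsilon'\operatorname{tr}\Omega+\lambda r'\quad\text{whenever }G^TU=I. \tag{A.2}$$

Run the scheme on $z=U\theta+v$, where $\theta\sim N(0,tI)$ and $v\sim N(0,W\Omega W^T)$ are independent. For a fixed set $S_0$, the conditional covariance of $\theta$ given $z_{S_0}$ is nonrandom. Its trace is the error of the best linear predictor,
$$f_t(S_0)=\min_{S(G)\subseteq S_0}\big\{t\|G^TU-I\|_F^2+\|G^TW\Omega^{1/2}\|_F^2\big\}.$$

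Let $S$ be the set read by the scheme. The event $\{S=S_0\}$, and the output on that event, are determined by the seed and $z_{S_0}$. Conditioning on these and summing over $S_0$ gives $E\|\tilde\theta-\theta\|^2\ge Ef_t(S)$. Together with (3.1) and the bound on the size, this yields
$$\min_{S_0}\{f_t(S_0)+\lambda|S_0|\}\le\epsilon\operatorname{tr}\Omega+\lambda r .$$

One set $S_0$ attains this minimum along a sequence $t\to\infty$. The corresponding minimizers $G_t$ satisfy $U^TG_t\to I$. In particular, some fixed $G_0$ supported on $S_0$ has $U^TG_0=I$. Put
$$G_t'=G_t+G_0(I-U^TG_t).$$
Then $U^TG_t'=I$, $S(G_t')\subseteq S_0$ and $G_t'-G_t\to0$. So the left side of (A.2) at $G_t'$ has limit superior at most $\epsilon\operatorname{tr}\Omega+\lambda r$. This is strictly less than the right side, a contradiction. $\square$

Since $G^TU=I$, the rows belonging to $S(G)$ have rank $p$. Call a set of subjects with this property *identifying*. Lemma A.4 shows that, for every $\epsilon>0$,
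$$r^*(\epsilon)\ge\min\{|S|:S\text{ is identifying}\}. \tag{A.3}$$

### Proofs of the theorems

***The proof of Theorem 2.1.*** Lemma A.1 gives $EN\le\max\{50q\tau,\ 80\tau/\epsilon\}$, which implies the size bound.

At termination, $\sum_iw_iX_i^TR^{-1}X_i\succeq\Lambda H$. The weighted quasi-likelihood is therefore strongly concave on $\mathcal B$, so $\tilde\beta$ exists and is unique. Optimality gives $(\tilde\beta-\hat\beta)^TS_w(\tilde\beta)\ge0$. Hence
$$\kappa\Lambda\|\tilde\beta-\hat\beta\|_H^2\le(\tilde\beta-\hat\beta)^T\{S_w(\hat\beta)-S_w(\tilde\beta)\}\le\|\tilde\beta-\hat\beta\|_H\Big\|\sum_iw_iU_i^Tv_i\Big\| .$$
The error bound now follows from Lemma A.1. $\square$

***The proof of Theorem 3.1.*** For the lower bound, take $G$ from Lemma A.4. Put $A=EG$ and $\pi_i=\Pr(G_i\ne0)$. Then $A^TU=I$. The matrix $(A-U)^T$ vanishes on the columns of $U$ and equals $A^T$ on their orthogonal complement. Jensen's inequality therefore gives $A\in\mathcal A_{\epsilon'}$.

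For any $z=U\theta+v$, we have
$$E\|(G-A)^Tz\|^2=E\|(G-A)^Tv\|^2\le\epsilon'\|z\|^2 .$$
Let $z$ vanish outside block $i$, and there equal a unit vector $u$ with $\|A_i^Tu\|=\|A_i\|$. By the Cauchy–Schwarz inequality,
$$\|A_i\|^2=\|EG_i^Tu\|^2\le\pi_i\,E\|G_i^Tu\|^2\le\pi_i(\|A_i\|^2+\epsilon').$$
This step is of the type used by Godambe & Joshi (1965); see also Aronow & Lopatto (2026). Summing over $i$ gives
$$r'\ge\sum_i\frac{\|A_i\|^2}{\|A_i\|^2+\epsilon'} .$$
Let $\epsilon'\downarrow\epsilon$ and $r'\downarrow r$, and take a convergent subsequence of the bounded matrices $A$. The limit lies in $\mathcal A_\epsilon$, so $r\ge T(\epsilon)$.

For the upper bound, run Step 1 with a minimizer for $\sigma$ and $N=\lceil\sigma\log(320p/\sigma)\rceil$. Since $\sigma\ge1$ and $\log320<6$, Lemma A.2 bounds its expected cost by $N+\sigma\le r_0$. Run Step 2 with a minimizer for $T(\epsilon)$ and $\rho=\eta\epsilon/26$. Its expected cost is at most $26T(\epsilon)/\eta$. By Lemmas A.2 and A.3, the error is at most $(1+\eta)\epsilon\|v\|^2$.

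Finally, (3.2) gives $\|A\|_F^2\ge p$ and $\|A_i\|^2\le2$ for $A\in\mathcal A_1$. Each block has rank at most $m$, so the first fact gives $\sigma\ge p/m$. The second, applied to a minimizer for $T(\epsilon)$, gives $\sigma\le3T(\epsilon)$. Hence $r_0\le3(\log m+8)T(\epsilon)$. $\square$

***The proof of Theorem 3.2.*** Consider an unbiased $\epsilon$-accurate scheme. At $z=0$, its output is zero almost surely by (3.1). Let $\pi_i$ be the probability that it reads subject $i$ at $z=0$.

Now let $z$ vanish outside block $i$, and there equal a unit vector $u$ with $\|U_i^Tu\|^2=\ell_i$. With the same seed, the two runs agree until subject $i$ is read. So the output vanishes outside an event of probability $\pi_i$. It has mean $U_i^Tu$ and second moment at most $\ell_i+\epsilon$. The Cauchy–Schwarz inequality gives $\ell_i\le\pi_i(\ell_i+\epsilon)$, and summation proves the lower bound.

For the upper bound, run Step 1 as in the preceding proof, and then run Step 2 twice with $A=U$. The first run uses $\rho=\eta/26$. It costs at most $26\tau/\eta$ and leaves $E\|z-Ub^+\|^2\le(1+\eta)\|v\|^2$. The second run uses $\rho=\epsilon/(1+\eta)$ and costs at most $(1+\eta)T_u(\epsilon)$. By Lemma A.3, the result is unbiased and $\epsilon$-accurate. $\square$

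***The proof of Theorem 3.3.*** (a) Put
$$N_0=\Big\lceil\max\Big\{\frac{(1+1/J)^2\tau}{J\epsilon},\ \frac{\tau\log(320p/\tau)}{J-1}\Big\}\Big\rceil,\qquad N=JN_0 .$$
Draw $i_1,\dots,i_N$ independently with probabilities $\ell_i/\tau$, and split the draws into folds $I_1,\dots,I_J$ of size $N_0$.

For each $j$, run Step 1 with $A=U$, using the draws outside $I_j$ in Step 1(a). Then run Step 2 with $A=U$ and $\rho=1/(26J^3)$. All further randomization is independent. The resulting estimate $b^{(j)}$ is independent of fold $j$. By Lemmas A.2 and A.3, it costs at most $\tau+26J^3\tau$ further subjects in expectation, and $\Delta^{(j)}=b^{(j)}-\theta$ satisfies $E\|\Delta^{(j)}\|^2\le J^{-3}\|v\|^2$.

Return
$$\tilde\theta=\frac1J\sum_{j=1}^J\Big\{b^{(j)}+\frac1{N_0}\sum_{t\in I_j}\frac{\tau}{\ell_{i_t}}U_{i_t}^T\big(z_{i_t}-U_{i_t}b^{(j)}\big)\Big\}.$$
Then $\tilde\theta-\theta=\xi_0+J^{-1}\sum_j\xi_j$, where
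$$\xi_0=\frac1N\sum_{t=1}^N\frac{\tau}{\ell_{i_t}}U_{i_t}^Tv_{i_t},\qquad
\xi_j=\Big(I-\frac1{N_0}\sum_{t\in I_j}\frac{\tau}{\ell_{i_t}}U_{i_t}^TU_{i_t}\Big)\Delta^{(j)} .$$

For a fixed vector $y$ and one draw $i$, the vector $\tau U_i^Ty_i/\ell_i$ has mean $U^Ty$ and second moment at most $\tau\|y\|^2$. Apply this with $y=v$ and, conditionally, with $y=U\Delta^{(j)}$. All the $\xi_j$ have mean zero, and
$$E\|\xi_0\|^2\le\frac\tau N\|v\|^2,\qquad E\|\xi_j\|^2\le\frac{\tau}{NJ^2}\|v\|^2\quad(j\ge1).$$
So $\tilde\theta$ is unbiased. By Minkowski's inequality, its mean squared error is at most $(1+1/J)^2\tau\|v\|^2/N\le\epsilon\|v\|^2$.

The expected size is at most $N+(J+26J^4)\tau$, and
$$N\le(1+3/J)\,\tau\max\{1/\epsilon,\log(p/\tau)\}+12\tau+J .$$
Since $\tau\ge1$ and $12+2J\le J^4$, part (a) follows.

(b) The upper bound follows from (a) and $p/\tau\le m$, by fixing $J$ large and then taking $K$ large.

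For the lower bound we may take $R=I$, since replacing $X_i$ by $R^{1/2}X_i$ gives the same $U$ for a general $R$. Take $n=kd$ subjects. At each visit, partition them into $k$ groups of size $d$. Use as covariates the indicators of the $p=km$ pairs (visit, group). Then $H=dI$, $U_iU_i^T=I/d$ and $\tau=k$. A set of subjects is identifying exactly when it meets every group at every visit.

*Case $K=1/\epsilon$.* Take $k=\lfloor t\rfloor$ and any partitions. The matrix $G$ of Lemma A.4 satisfies $E\|G\|_F^2\le p+\epsilon'nm$. Also
$$p=\operatorname{tr}(G^TU)\le\|G\|_F\{|S(G)|\,m/d\}^{1/2}.$$
Take expectations and use the Cauchy–Schwarz inequality. This gives $p^2\le(p+\epsilon'nm)\,r'm/d$, that is, $r'\ge k/(\epsilon'+1/d)$. Hence $r^*(\epsilon)\ge k/(\epsilon+1/d)$. Letting $d\to\infty$ shows that the supremum is at least $\lfloor t\rfloor/\epsilon$.

*Case $K=\log m$.* We use a random set system, as in the usual examples of the gap between integral and fractional covers. Fix $k\ge3$, and let $d=\lceil\log^2m\rceil$ and $s=\lfloor(k-2)\log m\rfloor$. Choose the $m$ partitions independently and uniformly.

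For large $m$ we have $s\le d/2$. The first group of a partition misses a given set of $s$ subjects with probability
$$\varphi=\prod_{j=0}^{s-1}\Big(1-\frac d{n-j}\Big)\ge\exp\Big(-\frac{sd}{n-s-d}\Big)\ge m^{-(k-2)/(k-3/2)} .$$
Thus $m\varphi\ge m^{1/(2k-3)}>n$ for large $m$. The probability that some set of $s$ subjects is identifying is at most $2^n\exp(-m\varphi)<1$. So there is a design on which every identifying set has more than $(k-2)\log m$ subjects.

Take $\lfloor t/k\rfloor$ copies of this design, on disjoint subjects and disjoint parameters. The result lies in $\mathcal D(t,m)$, and (A.3) gives
$$r^*(\epsilon)\ge\lfloor t/k\rfloor(k-2)\log m .$$
Choosing first $k$ and then $C_\eta$ large completes the proof. $\square$

***The proof of Theorem 4.1.*** We use the following case of the main theorem of Guruswami & Lee (2018). For each fixed $k\ge2$, it is NP-hard to distinguish between two kinds of $2k$-uniform hypergraphs:

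1. those with a $k$-colouring of the vertices in which every edge contains every colour;
2. those in which every set of at least half the vertices contains an edge.

Given such a hypergraph, use its $n$ vertices as subjects and its edges as parameters. Give subject $i$ one visit for each edge containing $i$, with the indicator of that edge as its covariate. Add zero rows to equalize the numbers of visits. Then $H=2kI$ and $\tau\le n/(2k)$.

In the first case, read a uniformly chosen colour class, at expected cost $n/k$. Estimate the coefficient of each edge by the corresponding response of its first vertex of that colour. Each response is used with probability at most $1/k$. The squared error in the norm $\|\cdot\|_H$ therefore has mean at most $2\|v\|^2$, so $E\|z-Ub\|^2\le3\|v\|^2$. Applying Step 2 with $A=U$ and $\rho=\epsilon/3$ gives
$$r^*(\epsilon)\le r_u^*(\epsilon)\le\frac nk+\frac{3\tau}{\epsilon}\le\frac{3n}{k\epsilon}.$$

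In the second case, an identifying set meets every edge and so has more than $n/2$ vertices. By (A.3), $r_u^*(\epsilon)\ge r^*(\epsilon)\ge n/2$.

The two cases differ by a factor of at least $k\epsilon/6$, and $k$ is arbitrary. $\square$
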